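\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mQ}{\mathbb Q}
\newcommand{\mR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\sF}{\mathsf F}
\newcommand{\sM}{\mathsf M}
\allowdisplaybreaks

\begin{document}

\title[Multiscale filters at logarithmic times]{Nonlinear filters for multiscale
systems with completely correlated sensor noise at logarithmic times}
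\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the optimal filter for the slow part of a slow-fast system whose slow
Brownian noise is also the sensor noise. The initial state is known, the
coefficients are smooth and dissipative, and the fast part has additive L\'evy
noise. The Brownian noises and the action of the fast part on the slow drift are
nondegenerate. Let $\lambda_1\ge\dots\ge\lambda_n$ be the Lyapunov exponents of
the homogenized equation driven by the observation. For every $s>0$ with
$2s\lambda_i\ne1$ for all $i$, we prove that the optimal filter at time
$s\log(1/\e)$ converges in law, and we identify the limit. It depends on $s$ only
through the number $p$ of exponents with $2s\lambda_i>1$. If $p=0$, the
homogenized filter is asymptotically exact. If $p\ge1$, it fails: it is a point
mass, while the limit is absolutely continuous with respect to $p$-dimensional
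Hausdorff measure. One Gaussian inflation of suitable size makes the homogenized
filter asymptotically optimal again.
\end{abstract}

\maketitle

\section{Introduction}

Many models in climate science and engineering couple a few slow variables to
many fast ones. To estimate the slow variables at a reasonable cost, one averages
out the fast ones and feeds the data to the filter of the averaged model. The
convergence theorems behind this procedure concern a fixed time interval, but a
filter is run for as long as data arrive. So one wants to know how long the
reduced filter stays correct, and what the optimal filter does afterwards.

We study these questions for the following signal on $\mR^n\times\mR^m$ and
observation on $\mR^d$:
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dif X^\e_t&=b_1(X^\e_t,Z^\e_t)\dif t+\sigma_1(X^\e_t)\dif V_t,& X^\e_0&=x_0,\\
\dif Z^\e_t&=\tfrac1\e b_2(X^\e_t,Z^\e_t)\dif t+\tfrac1{\sqrt\e}\sigma_2\dif W_t
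 +\dif L_{t/\e},& Z^\e_0&=z_0,\\
\dif Y^\e_t&=h(X^\e_t)\dif t+\dif V_t,& Y^\e_0&=0.
\end{aligned}\right.
\end{equation}
Here $V$ and $W$ are standard Brownian motions in $\mR^d$ and $\mR^m$, $L$ is a
centered pure jump L\'evy process with L\'evy measure $\nu_2$, and the three are
independent. The matrix $\sigma_2$ is constant and $(x_0,z_0)$ is deterministic.
This is a correlated sensor noise model of the type considered by Qiao \cite{Q},
with no jumps in the slow part and additive noise in the fast part. The
correlation is \emph{complete}: the sensor noise contains all the noise of the
slow equation. Further sensors with independent noises are allowed, and correspond
to zero columns of $\sigma_1$. Let $\pi^\e_t$ be the conditional law of $X^\e_t$
given $Y^\e_{[0,t]}$.

The homogenized system is
\begin{equation}\label{hom}
\dif X_t=\bar b_1(X_t)\dif t+\sigma_1(X_t)\dif V_t,\qquad
\dif Y_t=h(X_t)\dif t+\dif V_t,
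\end{equation}
where $\bar b_1$ is the averaged drift. Eliminating $V$ gives the \emph{inverse
equation}
\begin{equation}\label{inv}
\dif\bar\xi=(\bar b_1-\sigma_1h)(\bar\xi)\dif t+\sigma_1(\bar\xi)\dif Y_t.
\end{equation}
As in \cite{INPY,BNP1,BNP2}, the \emph{homogenized filter} $\pi^0_t$ is the filter
of \eqref{hom} evaluated on the actual data $Y^\e$. In our case
$\pi^0_t=\delta_{\hat X_t}$, where $\hat X$ solves \eqref{inv} with $Y=Y^\e$ and
$\hat X_0=x_0$.

Let $(X,Y)$ be the stationary solution of \eqref{hom}, and let
$\lambda_1\ge\dots\ge\lambda_n$ be the Lyapunov exponents of \eqref{inv} along
it. Take $s>0$ with $2s\lambda_i\ne1$ for all $i$, and set
$p=\#\{i:2s\lambda_i>1\}$. Under the smoothness, dissipativity and nondegeneracy
conditions of Assumptions 1 and 2, we prove the following at time $s\log(1/\e)$
(Theorems \ref{stat} and \ref{main}).
\begin{enumerate}[(1)]
\item The optimal filter converges in law to the random measure
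\[
\lim_{N\to\infty}\mP\big(X_0\in\cdot\,\big|\,X_{-N}+e^{-N/(2s)}G,\ Y_{[-N,0]}\big),
\]
where $G$ is an independent standard Gaussian vector. This limit exists and
depends on $s$ only through $p$. So the filter passes through finitely many
regimes, which can change only at the times $\log(1/\e)/(2\lambda_i)$ with
$\lambda_i>0$.
\item If $p=0$, the homogenized filter is asymptotically exact. If $p\ge1$, the
limit is absolutely continuous with respect to $p$-dimensional Hausdorff measure,
and no estimator recovers the slow state. Thus, when $\lambda_1>0$, the lifetime
of the homogenized filter is $\log(1/\e)/(2\lambda_1)$ to leading order.
\item Replace the homogenized filter once, at a suitable early time, by a Gaussian
law with the same center and variance $\e^{2\theta}$, where $\theta<1/2$ is close
enough to $1/2$. The resulting $n$-dimensional filter approximates the optimal
filter in $L^1$.
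\end{enumerate}
In Example \ref{ex} all $n$ transitions occur, although the homogenized signal is
an Ornstein--Uhlenbeck process and averaging holds uniformly in time.

Let us compare these results with earlier work. For independent noises, Imkeller,
Namachchivaya, Perkowski and Yeong \cite{INPY} obtained the rate $\sqrt\e$ for the
homogenized filter. Qiao \cite{Q} treated correlated noises with jumps, without a
rate. Beeson, Namachchivaya and Perkowski allowed an intermediate time scale
\cite{BNP1} and proved the rate $\sqrt\e$ \cite{BNP2} for correlated noises, when
the sensor noise has a nondegenerate independent part. All of these results are
for a fixed horizon. We know of no earlier determination of the time at which the
homogenized filter breaks down, or of the optimal filter after that time.

The role of the inverse system in perfect estimation goes back to Kwakernaak and
Sivan \cite{KS} for linear models, and was expressed through $\sigma$-fields by
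van Handel \cite{vH}. Filters that spread along unstable directions appear, for
deterministic signals, in \cite{Boc,OKB}. The absolute continuity in (2) is
analogous to that of sample measures of random diffeomorphisms \cite{LY}, and
logarithmic times are familiar from the escape from a hyperbolic point \cite{Ki}.

Our method is to add artificial, exponentially precise measurements of the slow
state. They confine the posterior to a tube around one orbit of \eqref{inv}. We
integrate over this tube using Lyapunov charts \cite{KM} and a boundary value
problem of Shilnikov's type \cite{Sh}. The result is a product formula for the
likelihood that is insensitive to small changes of the dynamics. It yields both
the existence of the limit in (1) and a comparison of \eqref{sys} with \eqref{hom}
in total variation.

Section \ref{s2} contains the estimates for the slow-fast system. Section \ref{s3}
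constructs the limit filters. Section \ref{s4} proves the convergence, and Section
\ref{s5} concludes.

Throughout, $C$ is a constant that may vary from line to line, $\|\cdot\|_q$ is the
norm of $L^q(\mP)$, and $Y_{[a,b]}$ denotes the increments of $Y$ on $[a,b]$. The
symbols $G,G',G_k,G'_k$ denote standard Gaussian vectors, independent of each other
and of the system. The test function $\phi$ is bounded and Lipschitz. Probability
measures carry the weak topology.

\section{Estimates for some processes}\label{s2}

This section shows that the fast part perturbs the slow part by about $\sqrt\e$,
and that it randomizes the slow part on all polynomially smaller scales.

\subsection{The slow-fast system}\

\smallskip\noindent{\bf Assumption 1.}
\begin{enumerate}[$(\mathbf H_1)$]
\item The functions $b_1,b_2,\sigma_1,h$ are smooth, with bounded derivatives of
every positive order. Moreover $\sigma_1$ and $h$ are bounded, and
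$\int|u|^q\nu_2(\dif u)<\infty$ for all $q\ge2$.
\item There is $\beta>0$ such that, for all $x,z,z'$,
\[
\langle x,b_1(x,z)\rangle\le C-\beta|x|^2,\qquad
\langle z-z',b_2(x,z)-b_2(x,z')\rangle\le-\beta|z-z'|^2.
\]
\end{enumerate}

We call $(W_t,L_{t/\e})$ the \emph{fast noise}. We call $Y$ \emph{admissible} if
$\dif Y=u\,\dif t+\dif V$ with $u$ progressively measurable and
$|u|\le\sup|h|$. For admissible $Y$ consider
\begin{equation}\label{inve}
\begin{aligned}
\dif\xi&=\big(b_1(\xi,\zeta)-\sigma_1h(\xi)\big)\dif t+\sigma_1(\xi)\dif Y,\\
\dif\zeta&=\tfrac1\e b_2(\xi,\zeta)\dif t+\tfrac1{\sqrt\e}\sigma_2\dif W
 +\dif L_{t/\e},\\
\dif\ell&=h(\xi)\cdot\dif Y-\tfrac12|h(\xi)|^2\dif t,
\end{aligned}
\end{equation}
started from $(x,z,0)$. By Girsanov's theorem and the theory of stochastic flows
\cite{Ku}, applied conditionally on the fast noise, the solution has a version
that is smooth in $(x,z)$. This version is a measurable function of $Y$ and the
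fast noise, the same for all admissible $Y$. Girsanov's theorem also shows that,
given the initial state and the fast noise, the observation in \eqref{sys} has
density $e^{\ell}$ with respect to Wiener measure, and the state is $(\xi,\zeta)$.

It\^o's formula for $|\xi|^q$ and then for $|\zeta|^q$, with $q$ even, gives
\begin{equation}\label{mom}
\sup_{t\ge0,\ \e\le1}\big(\|\xi_t\|_q+\|\zeta_t\|_q\big)\le C_q(1+|x|+|z|).
\end{equation}
We also use a consequence of $(\mathbf H_2)$. If
$\e\dot v=(\partial_zb_2)v+f$, with $\partial_zb_2$ evaluated along any path, then
\begin{equation}\label{ode}
|v_t|\le e^{-\beta t/\e}|v_0|+\frac1\e\int_0^te^{-\beta(t-u)/\e}|f_u|\dif u.
\end{equation}

\subsection{The fast equation}

Let $Z^{x,z}$ solve $\dif Z=b_2(x,Z)\dif t+\sigma_2\dif W+\dif L$ with $Z_0=z$, and
let $\mathcal L^x$ be its generator. Two solutions approach each other at rate
$\beta$, so there is a unique invariant law $\bar p(x,\dif z)$. We write
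$\bar f(x)=\int f(x,z)\bar p(x,\dif z)$. We use the classical Poisson equation
method, which is elementary here.

\begin{lemma}\label{poi}
Under Assumption 1, let $f$ be smooth with bounded derivatives of every positive
order. Then $\bar f$ has the same property, and $\mathcal L^x\Phi=\bar f-f$ has a
smooth solution. The function $\Phi$ and its derivatives grow at most linearly, and
$\partial_z\Phi$ and its derivatives are bounded.
\end{lemma}

\begin{proof}
The noise is additive, so the derivatives of $Z^{x,z}_t$ in $(x,z)$ solve ordinary
differential equations. By \eqref{ode} with $\e=1$ and induction on the order, they
are bounded by constants, and those containing $\partial_z$ are
$O(e^{-\beta t/2})$. The same then holds for $f_t(x,z)=\mE f(x,Z^{x,z}_t)$. For
$u\le1$,
\[
f_{t+u}(x,z)-f_t(x,z)=\mE\big[f_t(x,Z^{x,z}_u)-f_t(x,z)\big].
\]
This difference and each of its derivatives are therefore
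$O(e^{-\beta t/2}(1+|x|+|z|))$. Hence $f_t\to\bar f$ at this rate, with all
derivatives, and $\Phi=\int_0^\infty(f_t-\bar f)\dif t$ has the stated properties.
\end{proof}

\noindent{\bf Assumption 2.}
\begin{enumerate}
\item[$(\mathbf H_3)$] The matrix $\sigma_1\sigma_1^{\top}$ is uniformly positive
definite, and $\sigma_2$ is invertible.
\item[$(\mathbf H_4)$] The matrix
$\mathsf B(x)=\int\partial_zb_1(x,z)\bar p(x,\dif z)$ has rank $n$ for almost every
$x$.
\end{enumerate}

Condition $(\mathbf H_4)$ requires $m\ge n$. Some condition of this kind is needed,
because $\pi^\e=\pi^0$ at all times if $b_1$ does not depend on $z$. From now on
Assumptions 1 and 2 are in force.

\subsection{The homogenized equation}

Let $X^0$ solve the signal equation in \eqref{hom} from $x_0$. This diffusion is
uniformly elliptic and dissipative. So it has a unique invariant law $\mu$, which
has all moments and a continuous positive density $\mu(x)$, and its law converges
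to $\mu$ in total variation from every starting point \cite[Chapter 4]{Kh}.

Let $\bar\xi_{a,t}(x)$ be the flow of \eqref{inv} from time $a$, and define
$\bar\ell_{a,t}(x)$ from it as in the last line of \eqref{inve}. The filter of
\eqref{hom} with prior $\nu$ at time $a$ is
\[
\sF_{a,t}(\nu,Y)(\phi)=
\frac{\int\phi(\bar\xi_{a,t}(x))e^{\bar\ell_{a,t}(x)}\nu(\dif x)}
{\int e^{\bar\ell_{a,t}(x)}\nu(\dif x)}.
\]

\begin{lemma}\label{flow}
The following hold uniformly over admissible $Y$ and $\e\le1$.
\begin{enumerate}[\rm(i)]
\item For $t\le1$, every derivative of positive order of $(\xi_t,\zeta_t,\ell_t)$
and $(\bar\xi_{0,t},\bar\ell_{0,t})$ is bounded in every $L^q$, uniformly in
$(x,z)$. Moreover $\|\partial_z(\xi_1,\zeta_1,\ell_1)\|_q\le C_q\e$.
\item For $t\le1$ and $f$ as in Lemma \ref{poi},
\[
\Big\|\int_0^t\big(f(\xi,\zeta)-\bar f(\xi)\big)\dif u\Big\|_2
+\big\|(\xi_t,\ell_t)-(\bar\xi_{0,t},\bar\ell_{0,t})\big\|_2
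\le C\sqrt\e\,(1+|x|+|z|)^2.
\]
\item For all $t\ge0$,
$\|X^\e_t-\hat X_t\|_2+\|X^\e_t-X^0_t\|_2\le C\sqrt\e\,e^{Ct}$.
\item For each $\theta'<1/2$ there is $c'>0$ with the following property. For each
$x_*$, outside an event of probability at most $C\e^{c'}(1+|x_*|)^4$, the map
\[
(x,w)\mapsto(\xi_1,\sqrt\e\,\zeta_1,\ell_1)(x,w/\sqrt\e)
\]
is within $\e^{\theta'}$ of $(\bar\xi_{0,1}(x),0,\bar\ell_{0,1}(x))$ in
$C^1(B(x_*,1)\times B(0,1))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For a derivative $\partial^j$, inequality \eqref{ode} gives
\[
|\partial^j\zeta_t|\le e^{-\beta t/\e}|\partial^j\zeta_0|
+C\sup_{u\le t}\big(|\partial^j\xi_u|+|P_u|\big),
\]
where $P$ is a polynomial in derivatives of lower order, with bounded coefficients.
Insert this into the equation for $\partial^j(\xi,\ell)$. The
Burkholder--Davis--Gundy and Gronwall inequalities then give the bounds by
induction. The homogenized flow is treated in the same way. For $\partial_z$ we
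have $P=0$, $\partial_z\xi_0=0$ and $\int_0^1e^{-\beta t/\e}\dif t\le\e/\beta$,
which gives the factor $\e$.

(ii) Apply It\^o's formula to $\e\Phi(\xi,\zeta)$. The fast generator produces the
integral to be estimated. The martingale driven by the fast noise has variance at
most $C\e$. By \eqref{mom}, all other terms are $O(\e(1+|x|+|z|)^2)$ in $L^2$. The
second estimate follows from the case $f=b_1$ and Gronwall's inequality.

(iii) Use the first estimate of (ii) with $Y=Y^\e$, together with \eqref{mom} and
Gronwall's inequality, on successive unit intervals.

(iv) On a unit ball, for $\delta\in(0,1)$ and $j$ large,
$\|f\|_{C^1}\le C\|f\|_{L^2}^{1-\delta}\|f\|_{H^j}^{\delta}$. For
$f=(\xi_1,\ell_1)(\cdot,0)-(\bar\xi_{0,1},\bar\ell_{0,1})$ on $B(x_*,1)$ this gives
$\mE\|f\|_{C^1}^2\le C\e^{1-\delta}(1+|x_*|)^4$. The same bound holds for
$f=\sqrt\e\,\zeta_1(\cdot,0)$.

Next cover $B(x_*,1)\times B(0,\e^{-1/2})$ by $O(\e^{-m/2})$ unit balls. On each,
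$f=\partial_z(\xi_1,\zeta_1,\ell_1)$ satisfies
$\mE\|f\|_{C^1}^q\le C\e^{q(1-\delta)}$. So $\|f\|_{C^1}\le\e^{1-2\delta}$ on all
of them, except with probability $C\e^{q\delta-m/2}$. Integrate in $z$, take
$\delta$ small, and then take $q$ large.
\end{proof}

\subsection{Randomization of the slow part}

We write $A\approx A'$ if the total variation distance between the laws of $A$ and
$A'$ tends to zero. We use three elementary facts.
\begin{enumerate}[(T1)]
\item Let two laws be at total variation distance $\delta$, and let $|f|\le1$. The
minimal mean square errors for estimating $f$ from the same data differ by at most
$4\delta$. So do the conditional expectations of $f$, in $L^1$ of either law, for
versions bounded by $1$.
\item The laws of $(x_k+r_kG_k)_k$ and $(x'_k+r_kG_k)_k$ are at distance at most
$(\sum_k|x_k-x'_k|^2/r_k^2)^{1/2}$.
\item If $(O,X+rg)\approx(O,X)$ for each fixed $g$, then
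$(O,X+rG,X)\approx(O,X,X-rG)$.
\end{enumerate}
For (T3), condition on $G$ to get $(O,X+rG,G)\approx(O,X,G)$. It says that, up to a
negligible change of law, the state is $\cN(U,r^2\mathrm{Id})$ given $O$ and the
measurement $U=X+rG$.

\begin{lemma}\label{smooth}
Let $t_*\to\infty$ with $t_*=o(\log(1/\e))$, and put
$(X_*,Z_*)=(X^\e_{t_*},Z^\e_{t_*})$. Let $v_\e\in\mR^n$ be deterministic.
\begin{enumerate}[\rm(i)]
\item If $v_\e=O(\e^{1/3})$, then $(Z_*,X_*+v_\e)\approx(Z_*,X_*)$.
\item The law of $X_*$ converges to $\mu$ in total variation.
\item If $v_\e=O(\e^{1/2+\eta})$ with $\eta\in(0,1)$, then
$(Y^\e_{[0,t_*]},Z_*,X_*+v_\e)\approx(Y^\e_{[0,t_*]},Z_*,X_*)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathsf y,\mathsf z$ be deterministic Lipschitz paths that vanish up to time
$t_*-\tau$. Put $Y'=Y^\e+\mathsf y$ and $Z'=Z^\e+\mathsf z$. Let $X'$ solve the
first equation of \eqref{inve} from $x_0$, with $(Y',Z')$ in place of $(Y,\zeta)$.
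Then $(X',Z',Y')$ solves \eqref{sys} after we add to $V$ and $W$ the drifts
\[
\dot{\mathsf y}+h(X^\e)-h(X'),\qquad
\sigma_2^{-1}\big(\sqrt\e\,\dot{\mathsf z}
+\e^{-1/2}(b_2(X^\e,Z^\e)-b_2(X',Z'))\big).
\]
A Brownian motion with an adapted drift $u$ has relative entropy at most
$\frac12\mE\int|u|^2\dif t$ with respect to Wiener measure \cite{Le}. Apply this
conditionally on $L$. By pathwise uniqueness and Pinsker's inequality, the squared
total variation distance between $(X',Z',Y')$ and $(X^\e,Z^\e,Y^\e)$ on $[0,t_*]$
is at most
\begin{equation}\label{cost}
C\,\mE\int_{t_*-\tau}^{t_*}\big(|\dot{\mathsf y}|^2+\e|\dot{\mathsf z}|^2
+\e^{-1}|\mathsf z|^2+\e^{-1}|X'-X^\e|^2\big)\dif t.
\end{equation}

(i) Take $\tau=\sqrt\e$, $\rho=\e^{3/10}$, $\mathsf z=0$, and
$\dot{\mathsf y}=\rho g/\tau$ on $[t_*-\tau,t_*]$, where $g\in\mR^d$. The
variational equations give $\|\partial_gX'\|_q\le C\rho$ and
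$\|\partial_g^2X'\|_q\le C\rho^2$, locally uniformly in $g$. So \eqref{cost} is
$O(\e^{1/10})$ for fixed $g$. At $g=0$,
\[
\rho^{-1}\partial_gX'_{t_*}
=\tau^{-1}\int_{t_*-\tau}^{t_*}\sigma_1(X^\e_t)\dif t+o(1)=M+o(1)
\quad\text{in }L^2,\qquad M=\sigma_1(X_*).
\]
By Morrey's inequality, the map $g\mapsto\rho^{-1}(X'_{t_*}(g)-X_*)-Mg$ tends to
zero in $C^1_{\rm loc}$, in probability. The $n$ singular values of $M$ are tight
in $(0,\infty)$. Complete $M$ to an isomorphism by the projection onto its kernel,
change variables, and apply Scheff\'e's lemma. This shows that the law of
$X'_{t_*}(G)$, given the system, is within $o(1)$ of $\cN(X_*,\rho^2MM^\top)$ in
total variation, in probability. A shift by $v_\e=o(\rho)$ changes this Gaussian
law by $o(1)$. The variable $O=Z_*$ does not depend on $g$. Hence
\[
(O,X_*+v_\e)\approx(O,X'_{t_*}(G)+v_\e)\approx(O,X'_{t_*}(G))\approx(O,X_*).
\]

(ii) By (i), Lemma \ref{flow}(iii) and (T2), we have
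$X_*\approx X_*+\e^{1/3}G\approx X^0_{t_*}+\e^{1/3}G$. The last law converges to
$\mu$ in total variation.

(iii) Let $\psi$ be smooth, supported in $(0,1)$, with integral $1$. Take
$\tau=\e^{\eta/2}$, $\rho=\tau\sqrt\e$, $\mathsf y=0$ and
$\mathsf z_t=\sqrt\e\,\psi((t_*-t)/\tau)g$, where $g\in\mR^m$. Now
$\|\partial_gX'\|_q\le C\rho$ and $\|\partial_g^2X'\|_q\le C\rho\sqrt\e$, and
\eqref{cost} is $O(\e^2/\tau+\tau)$. At $g=0$,
\[
\rho^{-1}\partial_gX'_{t_*}
=\tau^{-1}\int_{t_*-\tau}^{t_*}\partial_zb_1(X^\e_t,Z^\e_t)\,
\psi\Big(\frac{t_*-t}\tau\Big)\dif t+o(1)=\mathsf B(X_*)+o(1).
\]
The last step uses Lemma \ref{flow}(ii) for $f=\partial_zb_1$, an integration by
parts, and $\sqrt\e/\tau\to0$. By (ii) and $(\mathbf H_4)$, the singular values of
$M=\mathsf B(X_*)$ are tight in $(0,\infty)$. The variable
$O=(Y^\e_{[0,t_*]},Z_*)$ does not depend on $g$, and $v_\e=o(\rho)$. We conclude as
in (i).
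\end{proof}

\section{Nonlinear filters for the stationary homogenized system}\label{s3}

In this section $(X,Y)$ is the two-sided stationary solution of \eqref{hom}. We
construct from it the random measures that will be the limits of $\pi^\e$.

\subsection{Lyapunov exponents and the limit filters}

The matrices $A_k=D\bar\xi_{k,k+1}(X_k)$ are the unit time propagators of
\[
\dif J=(D\bar b_1-\sigma_1Dh)(X_t)J\,\dif t+\sum_{i=1}^dD\sigma_1^i(X_t)J\,\dif V^i_t,
\]
where the $\sigma_1^i$ are the columns of $\sigma_1$. They form a stationary ergodic
sequence, and $\log^+\|A_0^{\pm1}\|$ is integrable. Let
$\lambda_1\ge\dots\ge\lambda_n$ be its Lyapunov exponents. A \emph{gap} is a
connected component of $(0,\infty)\setminus\{\lambda_1,\dots,\lambda_n\}$. We fix a
gap $I$ and let $p$ be the number of exponents above it.

For such a sequence, the Oseledets--Pesin reduction theorem
\cite[Theorem S.2.10]{KM} states the following. For each $\delta>0$ there is a
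stationary sequence of invertible matrices $C_k$, with
$\log\|C_k^{\pm1}\|=o(|k|)$ almost surely, such that $C_{k+1}A_kC_k^{-1}$ is block
diagonal. There is one block for each distinct exponent $\lambda_i$, of size equal
to its multiplicity, with singular values in
$[e^{\lambda_i-\delta},e^{\lambda_i+\delta}]$. So for $\lambda\le\lambda'$ in $I$
we can find $\gamma>0$ and $C_k$ with
\begin{equation}\label{red}
C_{k+1}A_kC_k^{-1}=\operatorname{diag}(A_k^+,A_k^-),\quad
\|(A_k^+)^{-1}\|\le e^{-\lambda'-3\gamma},\quad\|A_k^-\|\le e^{\lambda-3\gamma}.
\end{equation}
The blocks act on the components of $v=(v^+,v^-)\in\mR^p\times\mR^{n-p}$, one of
which may be absent. Let $S_k$ be the supremum over $B(X_k,1)$ of the norms of the
first and second derivatives of $(\bar\xi_{k,k+1},\bar\ell_{k,k+1})$. By Lemma
\ref{flow}(i) and Sobolev's inequality, $S_k$ is integrable. Hence
$\log^+S_k=o(|k|)$ almost surely.

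For data $\mathcal A$ put
$\cE(\mathcal A)=\mE|\phi(X_0)-\mE[\phi(X_0)|\mathcal A]|^2$. A \emph{degradation}
of $\mathcal A'$ is a function of $\mathcal A'$ and independent noise. If
$\mathcal A$ is a degradation of $\mathcal A'$, then
\begin{equation}\label{pyth}
\cE(\mathcal A)-\cE(\mathcal A')
=\big\|\mE[\phi(X_0)|\mathcal A]-\mE[\phi(X_0)|\mathcal A']\big\|_2^2.
\end{equation}
For $\lambda\in I$ define
\[
\cG^\lambda_T=\big(Y_{(-\infty,0]},\ (X_k+e^{\lambda k}G_k)_{k\le-T}\big),\qquad
\Pi^\lambda=\lim_{T\to\infty}\mP(X_0\in\cdot\,|\,\cG_T^\lambda).
\]
The limit exists by reverse martingale convergence. By Kolmogorov's zero-one law
for $(G_k)$, it is almost surely a function of $(X,Y)$ alone.

\begin{lemma}\label{const}
The measure $\Pi^\lambda$ is the same for all $\lambda\in I$. If $p=0$, it is
$\delta_{X_0}$.
\end{lemma}

\begin{proof}
Let $\lambda<\lambda'$ be in $I$, and fix $T$. Draw $(X'_k)_{k\le0}$ from the
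conditional law of $(X_k)_{k\le0}$ given $\cG^\lambda_T$. Jointly with these data,
$X'$ has the same law as $X$. So $X'$ is an orbit of the same maps
$\bar\xi_{k,k+1}$, and $|X'_k-X_k|\le e^{\lambda k+o(|k|)}$ as $k\to-\infty$. Put
$d_k=C_k(X'_k-X_k)$. By Taylor's formula,
\[
d_{k+1}=\big(\operatorname{diag}(A_k^+,A_k^-)+o(1)\big)d_k\qquad(k\to-\infty).
\]
For $k$ sufficiently negative, these matrices preserve the cone
$\{|d^-|\le|d^+|\}$.

Suppose that $d_k$ lies outside the cone at such a time. Then so does $d_j$ for all
$j\le k$, and $|d^-_{j+1}|\le e^{\lambda-2\gamma}|d^-_j|$. Hence
$|d^-_j|\ge e^{(\lambda-2\gamma)(j-k)}|d^-_k|$ with $d_k^-\neq0$, which contradicts
the decay of $d_j$. So $d_k$ lies in the cone for all sufficiently negative $k$. If
$p=0$, this gives $X'=X$, and the lemma follows.

Otherwise $|d^+_{k+1}|\ge e^{\lambda'+2\gamma}|d_k^+|$ for these $k$, and therefore
$\sum_{k\le0}e^{-2\lambda'k}|X'_k-X_k|^2<\infty$. By (T2), replacing $X_k$ by $X'_k$
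in $\cG^{\lambda'}_{T'}$, with fresh noises $G'_k$, changes its joint law with $X_0$
by $o(1)$ as $T'\to\infty$. The result is a degradation of $\cG^\lambda_T$. Hence
$\lim_{T'}\cE(\cG^{\lambda'}_{T'})\ge\cE(\cG_T^\lambda)$ for every $T$. Conversely,
$\cG^\lambda_T$ can be realized as a degradation of $\cG^{\lambda'}_T$. So the
limiting errors are equal, and \eqref{pyth} gives $\Pi^\lambda=\Pi^{\lambda'}$.
\end{proof}

We denote this measure by $\Pi^I$, and set $\cE_I=\mE|\phi(X_0)-\Pi^I(\phi)|^2$.

\subsection{A product formula for the likelihood}\label{ss32}

Fix $\lambda\in I$, and take $\gamma$ and $C_k$ from \eqref{red} with
$\lambda'=\lambda$. Fix $\alpha>0$ and $\kappa\in(0,1)$ such that
\begin{equation}\label{par}
\lambda+\alpha/(1-\kappa)\in I.
\end{equation}
Let $N\to\infty$. For $k\le0$ introduce the measurements
\[
U_k=X_k+r_kG_k,\qquad r_k=r_0e^{\lambda k},\qquad r_0=e^{-\alpha N+o(N)},
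\]
where $r_0$ is deterministic. Put $b_N=-N+\lceil\kappa N\rceil$. Below, $a\le-N$ is
an integer and $b\in\{b_N,0\}$. All error terms are uniform in $a$.

For a constant $c\in(0,\gamma)$ set
\[
\delta_k=e^{-c(N+|k|)},\qquad R_k=\delta_k^{-\kappa/10}.
\]
We may take any $c$ so small that $r_k\le\delta_k^2$ for all $k\le0$ when $N$ is
large. Since $b-a\ge\kappa(N+|a|)/2$,
\begin{equation}\label{R}
R_a^3\le e^{\gamma(b-a)}.
\end{equation}
Let $\Omega_N$ be the event that $\|C_k\|$, $\|C_k^{-1}\|$, $S_k$ and $|G_k|$ are at
most $R_k^{1/3}$ for all $k\le0$. Then $\mP(\Omega_N)\to1$.

A \emph{nearby system} consists of a point $w_a\in\mR^m$ and $C^1$ maps
$(F_k,l_k):\mR^{n+m}\to\mR^{n+m}\times\mR$, $a\le k<0$, such that
$|w_a|\le r_a\delta_a^2$ and
\begin{equation}\label{near}
\big\|(F_k,l_k)-\big((\bar\xi_{k,k+1},0),\bar\ell_{k,k+1}\big)
\big\|_{C^1(B(X_k,1)\times B(0,1))}\le r_k\delta_k^2.
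\end{equation}
The homogenized system itself is one, with $w_a=0$. Let $(x_k,w_k)$ be the orbit of
$(x,w_a)$ under the maps $F_k$, and let $\mathsf g_r$ be the density of
$\cN(0,r^2\mathrm{Id})$. Define
\begin{equation}\label{M}
\sM_{a,b}(\dif x)=\prod_{k=a}^{b-1}e^{l_k(x_k,w_k)}
\prod_{k=a}^b\mathsf g_{r_k}(U_k-x_k)\,\dif x.
\end{equation}
We use the coordinates
\[
v_k=\frac{C_k(x_k-X_k)}{r_kR_k},\qquad\omega_k=\frac{w_k}{r_kR_k}.
\]
An orbit is \emph{confined} on $[a,b]$ if $\max(|v_k^+|,|v_k^-|,|\omega_k|)\le1$ for
$a\le k\le b$.

\begin{lemma}\label{prod}
For large $N$, the following hold on $\Omega_N$ for every nearby system.
\begin{enumerate}[\rm(i)]
\item For each $y=(y^+,y^-)$ with $|y^\pm|\le1/2$, exactly one point $x$ has an orbit
that is confined on $[a,b]$ and satisfies $v_a^-=y^-$ and $v_b^+=y^+$. We call the
set $\cT_{a,b}$ of these points the tube.
\item Two points with the same $v_a^-$, whose orbits are confined on $[a,b]$, are at
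distance at most $2r_aR_a^{4/3}e^{-\gamma(b-a)}$.
\item In the coordinates $y$, the restriction of $\sM_{a,b}$ to $\cT_{a,b}$ has
density
\[
(1+o(1))\,K_{a,b}\,e^{Q_a^-(y^-)}e^{Q_b^+(y^+)},
\]
where the $o(1)$ has a uniform deterministic bound. None of $K_{a,b},Q_a^-,Q_b^+$
depends on the nearby system. The function $Q_a^-$ does not depend on $b$, the
function $Q_b^+$ does not depend on $a$, and
$K_{a,0}K_{-N,b_N}=K_{a,b_N}K_{-N,0}$. Finally, $|Q_0^+|$ is bounded by a constant
depending only on $N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\tilde v^-=(v^-,\omega)$, with the norm $\max(|v^-|,|\omega|)$. In our
coordinates one step of the dynamics reads
\[
v^+_{k+1}=B_k^+v_k^++g_k^+(v_k,\omega_k),\qquad
\tilde v^-_{k+1}=B_k^-\tilde v_k^-+g_k^-(v_k,\omega_k),
\]
where $B_k^+=e^{-\lambda+c\kappa/10}A_k^+$ and
$B_k^-=e^{-\lambda+c\kappa/10}\operatorname{diag}(A_k^-,0)$. Both $(B^+_k)^{-1}$ and
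$B_k^-$ have norm at most $e^{-2\gamma}$. By Taylor's formula and \eqref{near}, on
the unit box we have
\[
\|g_k\|_{C^1}\le C(r_kR_k^3+R_k\delta_k^2)\le\delta_k.
\]

(i) Write $B^\pm_{j,k}=B^\pm_{k-1}\cdots B^\pm_j$. The boundary value problem is
equivalent to
\begin{align*}
\tilde v_k^-&=B^-_{a,k}(y^-,\omega_a)
 +\sum_{j=a}^{k-1}B^-_{j+1,k}\,g_j^-(v_j,\omega_j),\\
v_k^+&=(B^+_{k,b})^{-1}y^+-\sum_{j=k}^{b-1}(B^+_{k,j+1})^{-1}g_j^+(v_j,\omega_j).
\end{align*}
Since $c<\gamma$, we have $\sum_je^{-2\gamma|k-j|}\delta_j\le C\delta_k$. So the
right side is a contraction of the set of sequences in the unit box, for the
supremum norm. Its fixed point is $C^1$ in $y$, and both sums are $O(\delta_k)$.

(ii) Any matrix within $\delta_k$ of $\operatorname{diag}(B_k^+,B_k^-)$ preserves the
cone $\{|\tilde v^-|\le|v^+|\}$, and on this cone it multiplies $|v^+|$ by at least
$e^\gamma$. By the mean value theorem, the difference of two confined orbits evolves
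by such matrices. It starts in the cone, and its $+$ component at time $b$ has norm
at most $2$. This gives (ii).

(iii) The map $y\mapsto x$ is injective, since $x$ determines the orbit. Since
$v_a^-=y^-$, the Jacobian of $y\mapsto v_a$ is
$|\det(\partial v_b^+/\partial v_a^+)|^{-1}$. The images of the plane
$\{\tilde v^-=0\}$ under the derivatives of the dynamics stay in the cone. So
$\partial v_b^+/\partial v_a^+$ is a product of matrices $B_k^++O(\delta_k)$, and its
determinant is $(1+o(1))\prod_k\det B_k^+$. Also
\[
\sum_k|l_k(x_k,w_k)-\bar\ell_{k,k+1}(X_k)|\le\sum_k\delta_k=o(1).
\]

It remains to treat the Gaussian factors. We have
$(U_k-x_k)/r_k=G_k-R_kC_k^{-1}v_k$, and by the proof of (i),
\[
R_kC_k^{-1}v_k=e_k^-+e_k^++O(R_k^{4/3}\delta_k).
\]
Here $e_k^-$ is the contribution of the term linear in $y^-$, defined for
$a\le k\le0$, and $e_k^+$ is that of the term linear in $y^+$, defined for all
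$k\le b$. They satisfy
\[
|e_k^-|\le R_k^{4/3}e^{-2\gamma(k-a)},\qquad|e_k^+|\le R_k^{4/3}e^{-2\gamma(b-k)}.
\]
Set
\[
Q_a^-=\sum_{k=a}^0\big(G_k\cdot e_k^--\tfrac12|e_k^-|^2\big),\qquad
Q_b^+=\sum_{k\le b}\big(G_k\cdot e_k^+-\tfrac12|e_k^+|^2\big).
\]
Then
\[
-\tfrac12\sum_{k=a}^b|G_k-R_kC_k^{-1}v_k|^2
=-\tfrac12\sum_{k=a}^b|G_k|^2+Q_a^-+Q_b^++o(1).
\]
Indeed, the nonlinear terms contribute $O(\sum_kR_k^3\delta_k)=o(1)$. The products
$e_k^-\cdot e_k^+$ and the terms with $k\notin[a,b]$ contribute
$O((b-a)R_a^3e^{-2\gamma(b-a)})$, which is $o(1)$ by \eqref{R}. The formula follows,
with
\[
K_{a,b}=\frac{(r_aR_a)^n}{|\det C_a|}\prod_{k=a}^b\mathsf g_{r_k}(r_kG_k)
\prod_{k=a}^{b-1}\frac{e^{\bar\ell_{k,k+1}(X_k)}}{|\det B_k^+|}.
\]
The remaining assertions can be read from the definitions of $K$ and $Q^\pm$.
\end{proof}

\subsection{Convergence to the limit filters}

From now on, $\sM_{a,b}$ and $\cT_{a,b}$ refer to the homogenized system. Put
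\[
D_{a,b}=(Y_{[a,b]},U_a,\dots,U_b),\qquad
\cS_N=(Y_{[-N,0]},U_{-N},\dots,U_{b_N}).
\]

\begin{lemma}\label{stretch}
As $N\to\infty$, $\cE(\cS_N)\to\cE_I$.
\end{lemma}

\begin{proof}
The density of $D_{a,b}$ with respect to the product of Wiener and Lebesgue measures
is $\Delta_{a,b}=\int\mu(x)\sM_{a,b}(\dif x)$. The posterior of $X_a$ is
$\mu(x)\sM_{a,b}(\dif x)/\Delta_{a,b}$. Draw $x$ from this posterior. Then
$(x,D_{a,b})$ has the law of $(X_a,D_{a,b})$. So, with probability tending to one,
its orbit satisfies $|U_k-x_k|\le r_kR_k^{1/3}$ for all $k\in[a,b]$. On $\Omega_N$
this implies $|v_k|\le2R_k^{-1/3}\le1/2$, and hence $x\in\cT_{a,b}$. Therefore
\begin{equation}\label{conc}
\text{the posterior mass of $\cT_{a,b}$ tends to $1$ in probability.}
\end{equation}

On the tube, $\mu(x)/\mu(X_a)\to1$ uniformly, in probability. So Lemma
\ref{prod}(iii) gives
\[
\Delta_{a,b}=(1+o(1))\,\mu(X_a)K_{a,b}\int_{|y^-|\le1/2}e^{Q_a^-}\dif y^-
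\int_{|y^+|\le1/2}e^{Q_b^+}\dif y^+
\]
in probability. Consequently $\Delta'/\Delta_{a,0}\to1$ in probability, where
$\Delta'=\Delta_{a,b_N}\Delta_{-N,0}/\Delta_{-N,b_N}$.

The function $\Delta'$ is a probability density for $D_{a,0}$. Under it, $D_{-N,0}$
has its true law, and the data before $-N$ and after $b_N$ are conditionally
independent given $D_{-N,b_N}$. Its total variation distance from the true law is
$\mE(1-\Delta'/\Delta_{a,0})^+=o(1)$. Replacing the target $\phi(X_0)$ by
$\phi(U_0)$ changes all errors by $O(r_0)$. So by (T1),
\[
\cE(\cS_N)=\cE(Y_{[a,0]},U_a,\dots,U_{b_N})+o(1),
\]
uniformly in $a$. By martingale convergence we may let $a\to-\infty$.

By \eqref{par} there is $\lambda'\in I$ with $e^{\lambda'k}\le r_k\le e^{\lambda k}$
for all $k\le b_N$ and large $N$. So the error for $a=-\infty$ lies between
$\cE(\cG^{\lambda'}_{|b_N|})$ and $\cE(\cG^{\lambda}_{|b_N|})$. Both tend to $\cE_I$
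by Lemma \ref{const}.
\end{proof}

\begin{theorem}\label{stat}
Under Assumptions 1 and 2, let $I$ be a gap with $p$ exponents above it.
\begin{enumerate}[\rm(i)]
\item If $\rho_N>0$ and $-N^{-1}\log\rho_N$ converges to a point of $I$, then
\[
\mP\big(X_0\in\cdot\,\big|\,X_{-N}+\rho_NG,\ Y_{[-N,0]}\big)\longrightarrow\Pi^I
\quad\text{in probability}.
\]
\item If $p=0$, then $\Pi^I=\delta_{X_0}$. If $p\ge1$, then almost surely $\Pi^I$
vanishes on every Borel set of zero $p$-dimensional Hausdorff measure. In particular
it has no atoms, and it has a density if $p=n$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\cK_N$ denote the data in the statement, and let $\lambda_*$ be the limit of
$-N^{-1}\log\rho_N$. Choose $\lambda\in I$ and $\alpha>0$ with
$\lambda+\alpha<\lambda_*$. The points $x'_k=\bar\xi_{-N,k}(X_{-N}+\rho_NG)$ are
functions of $\cK_N$. By Gronwall's inequality,
$\|x'_k-X_k\|_2\le C\rho_Ne^{C\kappa N}$ for $-N\le k\le b_N$. For small $\kappa$,
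this is exponentially smaller than $r_{-N}$, and \eqref{par} holds. By (T2), $\cS_N$
is then a degradation of $\cK_N$ up to a negligible change of law. Lemma
\ref{stretch} gives $\limsup\cE(\cK_N)\le\cE_I$.

On the other hand, $\cK_N$ can be realized as a degradation of $\cG_N^{\lambda'}$ for
any $\lambda'>\lambda_*$ in $I$. So \eqref{pyth} gives
$\mE[\phi(X_0)|\cK_N]\to\Pi^I(\phi)$ in $L^2$, for every $\phi$.

(ii) The case $p=0$ is in Lemma \ref{const}. Let $p\ge1$. For a probability measure
$\nu$, let $H_K(\nu)$ be the supremum of the masses of measures $\nu'\le\nu$ such
that $\nu'(B(x,\rho))\le K\rho^p$ for all open balls. The function $H_K$ is concave
and upper semicontinuous.

The coordinate $y^+=v_0^+$ is a Lipschitz function of the endpoint of the orbit. On
$\Omega_N$ its Lipschitz constant is bounded in terms of $N$. By Lemma
\ref{prod}(iii), the same is true of the density of $y^+$ under the posterior
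restricted to $\cT_{a,0}$, provided that $\mu$ varies by a factor of at most $2$ on
the tube. So, by \eqref{conc}, for each $\delta>0$ there are $N$ and $K$ such that
\[
\mE H_K\big(\mP(X_0\in\cdot\,|D_{a,0})\big)\ge1-\delta\qquad\text{for all }a\le-N.
\]
By Jensen's inequality, this remains true if we condition only on
$(U_a,Y_{[a,0]})$. Keep $N$ fixed and let $a\to-\infty$. By (i) and semicontinuity,
$\mE H_K(\Pi^I)\ge1-\delta$. Hence $\sup_KH_K(\Pi^I)=1$ almost surely. Each measure
$\nu'$ as above vanishes on sets of zero $p$-dimensional Hausdorff measure, so
$\Pi^I$ does too.
\end{proof}

\section{Convergence of nonlinear filters at logarithmic times}\label{s4}

We now return to \eqref{sys}. Let $t_\e/\log(1/\e)\to s\in(0,\infty)$, and suppose
that $1/(2s)$ lies in a gap $I$. Choose $t_*$ such that
\begin{equation}\label{tstar}
t_*\to\infty,\qquad t_*=o(\log(1/\e)),\qquad N:=t_\e-t_*\text{ is an integer}.
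\end{equation}

\subsection{The relation between the two filtering problems}

Let $\theta\in(1/3,1/2)$ satisfy $\theta/s\in I$. Take $\lambda<\theta/s$ in $I$, put
$\alpha=\theta/s-\lambda$, and take $\kappa$ satisfying \eqref{par}. We use the
notation of Subsection \ref{ss32}, with $r_0$ determined by
\[
r_{-N}=r:=\sqrt2\,\e^\theta.
\]
We label the time $t_\e+k$ by $k$, so that $t_*$ becomes $-N$. Define $D_{-N,b}$ and
$\cS_N$ for \eqref{sys} from $Y^\e$ and $U_k=X^\e_{t_\e+k}+r_kG_k$. Let $\Xi$ consist
of $Z_*$ and the increments of the fast noise after $t_*$.

We introduce two auxiliary models on $[-N,0]$. In both, $(U_{-N},Z_*)$ has the law
of $(X^\e_{t_*},Z^\e_{t_*})$, and the initial slow state is $U_{-N}-rG_{-N}$. Under
$\mQ^\e$ the state and the observation then evolve by \eqref{sys}. Under $\mQ^0$
they evolve by \eqref{hom}, and the fast noise is present but unused. In both, the
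later $U_k$ are measurements of the slow state with noise $r_kG_k$.

Lemma \ref{smooth}(i),(ii) and (T3) give two comparisons. First, on the variables
from time $t_*$ onward, the true law $\mP$ and $\mQ^\e$ are at total variation
distance $o(1)$. Second, under $\mQ^0$ the law of $(X,Y,U)$ on $[-N,0]$ is within
$o(1)$ of the stationary law of Section \ref{s3}.

Write $\cE^\e(\mathcal A)$ for the minimal mean square error, under $\mP$, for
estimating $\phi(X^\e_{t_\e})$ from $\mathcal A$. As before, the target may be
replaced by $\phi(U_0)$.

\begin{lemma}\label{comp}
\begin{enumerate}[\rm(i)]
\item The laws of $(\Xi,D_{-N,0})$ under $\mP$ and $\mQ^0$ are at total variation
distance $o(1)$.
\item Suppose that $\theta+\gamma\kappa s/2>1/2+\eta$ with $\eta\in(0,1)$, and put
$U'=X_*+\e^{1/2+\eta}G'$. Then $\cE^\e(U',\Xi,\cS_N)\to\cE_I$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may replace $\mP$ by $\mQ^\e$.

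(i) We work under $\mQ^0$. Enlarge the space so that it carries a stationary system
$(X,Y,(G_k))$ that agrees with the given one on $[-N,0]$ with probability tending to
one. Let $(F_k,l_k)$ be the unit time maps of \eqref{inve} in the variables $x$ and
$w=\sqrt\e z$, driven by $Y$ and the fast noise. Let $w_{-N}=\sqrt\e Z_*$.

Fix $\theta'\in(\theta,1/2)$. Take $c$ so small that $\e^{\theta'}\le r_k\delta_k^2$
for $-N\le k\le0$. Under $\mQ^0$, $Y$ is admissible and the $X_k$ have bounded
moments. Apply Lemma \ref{flow}(iv) conditionally at each of the $N$ steps, with
$x_*=X_k$. It shows that we have a nearby system with probability tending to one.
Denote its measure \eqref{M} and its tube by $\sM^\e_{-N,b}$ and $\cT^\e_{-N,b}$.

Given $(U_{-N},\Xi)$, the remaining data in $D_{-N,b}$ have density
$\sM^\e_{-N,b}(\mR^n)$ under $\mQ^\e$ and $\sM_{-N,b}(\mR^n)$ under $\mQ^0$. The
normalized measures are the posteriors of the initial slow state. The proof of
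\eqref{conc} applies under $\mQ^0$. Together with Lemma \ref{prod}(iii) it gives, in
$\mQ^0$-probability,
\[
\sM^\e_{-N,b}(\mR^n)\ge\sM^\e_{-N,b}(\cT^\e_{-N,b})
=(1+o(1))\sM_{-N,b}(\cT_{-N,b})=(1+o(1))\sM_{-N,b}(\mR^n).
\]
The likelihood ratio $\sM^\e_{-N,b}(\mR^n)/\sM_{-N,b}(\mR^n)$ has mean one, and it is
at least $1-o(1)$ in probability. So it tends to $1$ in $L^1(\mQ^0)$. For $b=0$ this
proves (i).

(ii) It follows also that, for both values of $b$, the normalization of
$\sM^\e_{-N,b}$ gives mass $1-o(1)$ to its tube. By Lemma \ref{prod}(iii), the laws
of $y^-$ under these two posteriors are at total variation distance $o(1)$. By Lemma
\ref{prod}(ii), points of the two tubes with the same $y^-$ are at distance at most
\[
2rR_{-N}^{4/3}e^{-\gamma\kappa N}\le2re^{-2\gamma\kappa N/3}=o(\e^{1/2+\eta}).
\]
By (T2), the distance between the $\mQ^\e$-conditional laws of $U'$ given
$(\Xi,D_{-N,0})$ and given $(\Xi,D_{-N,b_N})$ therefore tends to zero in
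$\mQ^0$-probability. This distance is a function of $(\Xi,D_{-N,0})$. So by (i) it
tends to zero in $\mQ^\e$-probability too.

Thus, after a negligible change of the law of $(U',\Xi,D_{-N,0})$, the variable $U'$
is a degradation of $(\Xi,D_{-N,b_N})$, which is part of $(\Xi,\cS_N)$. Hence
\[
\cE^\e(U',\Xi,\cS_N)=\cE^\e(\Xi,\cS_N)+o(1).
\]
By (i), the last error may be computed under $\mQ^0$. There $\Xi$ can be dropped,
because it is independent of $(X,Y,U)$ given $U_{-N}$. Lemma \ref{stretch} and (T1)
complete the proof.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{main}
Under Assumptions 1 and 2, let $t_\e/\log(1/\e)\to s\in(0,\infty)$, where
$2s\lambda_i\ne1$ for all $i$. Let $I$ be the gap containing $1/(2s)$, and let $\phi$
be bounded and Lipschitz.
\begin{enumerate}[\rm(i)]
\item The optimal filter $\pi^\e_{t_\e}$ converges in law to $\Pi^I$.
\item If $2s\lambda_1<1$, then $X^\e_{t_\e}-\hat X_{t_\e}\to0$ in probability, and
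$\mE|\pi^\e_{t_\e}(\phi)-\pi^0_{t_\e}(\phi)|\to0$. If $2s\lambda_1>1$, then all
estimators $\hat x_\e$ based on $Y^\e_{[0,t_\e]}$, including $\hat X_{t_\e}$, satisfy
\[
\lim_{\delta\to0}\limsup_{\e\to0}\mP\big(|X^\e_{t_\e}-\hat x_\e|\le\delta\big)=0.
\]
\item Let $t_*$ satisfy \eqref{tstar}, and let $\theta\in(1/3,1/2)$ satisfy
$\theta/s\in I$. Then the reduced filter
\[
\hat\pi^\e=\sF_{t_*,t_\e}\big(\cN(\hat X_{t_*},\e^{2\theta}\mathrm{Id}),Y^\e\big)
\]
satisfies $\mE|\pi^\e_{t_\e}(\phi)-\hat\pi^\e(\phi)|\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: a lower bound for the optimal error.} Choose $\lambda<1/(2s)$ in $I$,
which fixes $\gamma$. Choose $\kappa$ such that
$\lambda+(1/(2s)-\lambda)/(1-\kappa)\in I$. For this step only, take $\theta$ so close
to $1/2$, and $\eta$ so small, that $\theta/s>\lambda$ and Lemma \ref{comp}(ii)
applies.

By Lemma \ref{smooth}(iii) and (T3), up to a negligible change of law, the
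conditional law of $X_*$ given $(Y^\e_{[0,t_*]},Z_*,U')$ depends only on $U'$. By the
Markov property, $Y^\e_{[0,t_*]}$ is then irrelevant once $(U',Z_*)$ is known. Hence
\begin{align*}
\cE^\e(Y^\e_{[0,t_\e]})&\ge\cE^\e(U',Z_*,Y^\e_{[0,t_\e]})
=\cE^\e(U',Z_*,Y^\e_{[t_*,t_\e]})+o(1)\\
&\ge\cE^\e(U',\Xi,\cS_N)+o(1)=\cE_I+o(1).
\end{align*}

\emph{Step 2: proof of (i).} Now let $\theta$ be any value allowed in (iii). Put
\[
u=\hat X_{t_*}+rG_{-N},\qquad
\pi'=\sF_{t_*,t_\e}\big(\cN(u,r^2\mathrm{Id}),Y^\e\big).
\]
By Lemma \ref{flow}(iii), $\|\hat X_{t_*}-X_*\|_2=o(r)$. So (T2) gives
$(u,X^\e,Y^\e)\approx(U_{-N},X^\e,Y^\e)$. By Lemma \ref{comp}(i), we may therefore
study $\pi'$ under $\mQ^0$, with $U_{-N}$ in place of $u$. There it is exactly the
conditional law of the terminal state given $(U_{-N},Y_{[-N,0]})$. By (T1) and
Theorem \ref{stat}(i), $\pi'$ converges in law to $\Pi^I$, and
\[
\mE|\phi(X^\e_{t_\e})-\pi'(\phi)|^2\to\cE_I.
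\]
Since $\pi'$ is a function of $Y^\e_{[0,t_\e]}$ and independent noise, Step 1 gives
\begin{equation}\label{close}
\mE|\pi^\e_{t_\e}(\phi)-\pi'(\phi)|^2
=\mE|\phi(X^\e_{t_\e})-\pi'(\phi)|^2-\cE^\e(Y^\e_{[0,t_\e]})\longrightarrow0.
\end{equation}
This holds for every $\phi$, and (i) follows.

\emph{Step 3: proof of (iii).} Let $\langle\cdot\rangle$ denote the average under the
probability measure proportional to
$e^{\bar\ell_{t_*,t_\e}(x)}\cN(u,r^2\mathrm{Id})(\dif x)$. Inside this average, write
$y=(x-u)/r$, and write $\phi$ for $\phi(\bar\xi_{t_*,t_\e}(x))$. We claim that, for
$f\in C_0(\mR^n)$,
\begin{equation}\label{cov}
\langle f(y)\phi\rangle-\langle f(y)\rangle\langle\phi\rangle\to0
\quad\text{in probability}.
\end{equation}
As in Step 2, it suffices to prove this for the covariance of $f(-G_{-N})$ and
$\phi(X_0)$ given $(U_{-N},Y_{[-N,0]})$ in the stationary model. Add the measurement
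$X_{-N}+e^{-\lambda'N}G'$, with $\lambda'>\theta/s$ in $I$. The two measurements
determine $f(-G_{-N})$ up to $o(1)$. Their precision-weighted mean is a sufficient
statistic for $X_{-N}$. So by Theorem \ref{stat}(i), the conditional mean of
$\phi(X_0)$ tends to $\Pi^I(\phi)$ both with and without the added measurement. This
proves \eqref{cov}.

The density of $\cN(\hat X_{t_*},\e^{2\theta}\mathrm{Id})$ with respect to
$\cN(u,r^2\mathrm{Id})$ is proportional to $f_{G_{-N}}(y)$, where
$f_g(y)=\exp(-|y+g|^2+|y|^2/2)$. For each $K$, the family $\{f_g:|g|\le K\}$ is
compact in $C_0(\mR^n)$, so \eqref{cov} holds uniformly over it. The variable
$\langle|y|^2\rangle$ is tight, since it has mean $n$ under $\mQ^0$. So
$\inf_{|g|\le K}\langle f_g\rangle$ is bounded away from zero in probability. Hence
\[
\hat\pi^\e(\phi)-\pi'(\phi)
=\frac{\langle f_{G_{-N}}\phi\rangle}{\langle f_{G_{-N}}\rangle}-\langle\phi\rangle
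\longrightarrow0
\]
in probability. Together with \eqref{close}, this proves (iii).

\emph{Step 4: proof of (ii).} If $2s\lambda_1<1$, then $p=0$, and
$\cT_{-N,0}=\{|v_{-N}|\le1/2\}$. On $\Omega_N$ the tube contains the ball
$B(U_{-N},rR_{-N}^{1/3})$. So the flow of \eqref{inv} over $[-N,0]$ maps this ball to
within $2r_0R_0^{4/3}=o(1)$ of $U_0$. This last property is an event determined by
$D_{-N,0}$. By Lemma \ref{comp}(i), its probability tends to one under $\mP$ as well.
The ball contains $\hat X_{t_*}$ with probability tending to one. Hence
$\hat X_{t_\e}-X^\e_{t_\e}\to0$ in probability, and
\[
\mE|\pi^\e_{t_\e}(\phi)-\pi^0_{t_\e}(\phi)|
\le\mE|\phi(X^\e_{t_\e})-\phi(\hat X_{t_\e})|\to0.
\]

If $2s\lambda_1>1$, then $p\ge1$. The function
$\nu\mapsto\sup_x\nu(\bar B(x,\delta))$ is upper semicontinuous. So (i) gives
\[
\limsup_{\e\to0}\mP\big(|X^\e_{t_\e}-\hat x_\e|\le\delta\big)
\le\mE\sup_x\Pi^I(\bar B(x,\delta)).
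\]
By Theorem \ref{stat}(ii), $\Pi^I$ has no atoms. So the right side tends to zero with
$\delta$.
\end{proof}

\begin{example}\label{ex}
Let $n=m=d$, $\sigma_1=\sigma_2=\mathrm{Id}$, $L=0$, and
\[
b_1^i(x,z)=-x^i+\tanh z^i,\qquad b_2(x,z)=-z,\qquad
h^i(x)=-k_i\operatorname{erf}(x^i),
\]
where $k_1>\dots>k_n>\sqrt{\pi/2}$. Assumptions 1 and 2 hold, $\bar b_1(x)=-x$, and
$\mu=\cN(0,\frac12\mathrm{Id})$. The $i$-th coordinate of $X^\e_t-X^0_t$ is
$\int_0^te^{-(t-u)}\tanh Z^{\e,i}_u\,\dif u$, which is $O(\sqrt\e)$ in $L^2$
uniformly in $t$. The exponents are
\[
\lambda_i=-1+k_i\int\operatorname{erf}'(x^i)\,\mu(\dif x)=k_i\sqrt{2/\pi}-1>0.
\]
The coordinates are independent, so the limit filter at time $s\log(1/\e)$ is a
product measure. By the one-dimensional case of Theorems \ref{stat} and \ref{main},
its $i$-th factor is a point mass for $s<1/(2\lambda_i)$ and has a density for
$s>1/(2\lambda_i)$. So there are exactly $n+1$ regimes, in which the limit filter has
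dimension $0,1,\dots,n$.
\end{example}

\begin{remark}
In general we do not claim that the measures $\Pi^I$ with $p\ge1$ are all different.
Theorem \ref{stat} bounds their dimension only from below.
\end{remark}

\section{Conclusion}\label{s5}

For completely correlated sensor noise, and under Assumptions 1 and 2, we have found
the limit of the optimal filter at every noncritical logarithmic time. When
$\lambda_1>0$, the homogenized filter is correct before $\log(1/\e)/(2\lambda_1)$, to
leading order, and wrong at all later noncritical logarithmic times. When
$\lambda_1\le0$, it is correct at all logarithmic times. The limits depend on the fast
dynamics only through $\bar b_1$, and a filter in the slow variables alone attains
them. Our results do not cover the critical times, times of larger order than
$\log(1/\e)$, or models with jumps or additional hidden noise in the slow equation.

\end{document}
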